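# Subspace Acceleration Can Slow Down the Inexact Jacobi–Davidson Method

Claude

*Autonomous unpublished manuscript*

The Jacobi–Davidson method is usually analyzed through its simplified form, on the grounds that keeping a search subspace can only help. We examine this principle near the simple smallest eigenvalue of a Hermitian matrix, in exact arithmetic and without restarts, when each correction equation is treated by $m$ unpreconditioned conjugate gradient steps. Let $\kappa$ be the ratio of the spectral spread to the spectral gap. For $m=1$, the eigenvalue error is halved every $O(\sqrt\kappa)$ outer steps. For every $m\ge2$, we prove that any finite convergence curve with positive factors at most $1-10^4m^2/\kappa$ occurs to arbitrary accuracy, either from a suitable starting subspace or from a single starting vector after a transient. Furthermore, for fixed $m\ge2$ and large $\kappa$, we construct a matrix, a single starting vector, and a very small tolerance on the eigenvalue error for which the simplified method needs $O(\sqrt\kappa)$ outer steps, whereas the full method needs $\Omega(\kappa)$.

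## 1. Introduction

Let $A$ be a Hermitian matrix with eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_n$. We consider the computation of $\lambda_1$ and its unit eigenvector $u_*$, and we put

$$\gamma=\lambda_2-\lambda_1,\qquad \kappa=(\lambda_n-\lambda_1)/\gamma. \tag{1}$$

Given a unit vector $u$ with $\theta=u^*Au$ and $r=Au-\theta u$, the Jacobi–Davidson (JD) method [1] approximately solves

$$Jt=-r,\qquad t\perp u,\qquad J=(I-uu^*)(A-\theta I)(I-uu^*). \tag{2}$$

The full method adds $t$ to a search subspace and extracts a Ritz vector. The simplified method only normalizes $u+t$.

Most of the local theory estimates a single step or treats the simplified method; see [2–5], and see [6] for the accuracy needed to imitate exact solves. Zhao and Guo [5] express the step produced by $m$ conjugate gradient (CG) iterations as a polynomial in $A$, and they estimate how large $m$ should be. They also remark that the convergence factor of the simplified method bounds that of the full method, so that it suffices to study the former.

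For the Rayleigh quotient after one step from a common vector, this is correct. However, the CG polynomial depends on the current vector, and the two methods soon apply different polynomials. We therefore ask two questions. Does the stored subspace guarantee an acceleration over many steps, as it does for $m=1$, where JD is the Lanczos method? Is the full method at least never much slower than the simplified one?

For every $m\ge2$, both answers are negative in the following sense.

1. The eigenvalue error can follow, to any accuracy, any finite curve with positive factors at most $1-10^4m^2/\kappa$. This happens immediately from a suitable starting subspace, or after a transient from a single vector (Theorem 3.1). Apart from the constant, the one-step bound for the simplified method is thus the only restriction on such stretches of the iteration.
2. For fixed $m$ and large $\kappa$, there are a matrix, a single starting vector, and a tolerance for which the simplified method and the Lanczos method need $O(\sqrt\kappa)$ steps, but the full method needs $\Omega(\kappa)$ (Corollary 4.1). The tolerance concerns the eigenvalue error, depends on the example, and is very small.

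The closest earlier results concern linear systems. Knyazev and Lashuk [7] showed that fully orthogonalized CG can be as slow as steepest descent if a positive definite preconditioner is chosen adversarially at each step. For inner CG iterations, they observed a lack of acceleration experimentally. Güttel and Nyman [8] attained their bound for flexible GMRES with inner GMRES steps, using a general invertible matrix. In our setting the matrix is symmetric, $\kappa$ is prescribed, and nothing can be chosen once the iteration has started.

Prescribed convergence curves are known for GMRES [9] and for CG [10], and Lemma 3.1 uses a tridiagonal matrix of the kind constructed in [10]. Embree [11] showed that longer cycles can slow down restarted GMRES. Boyle [12] noted that an indefinite CG polynomial can damage an outer iteration, and our examples exploit such polynomials.

Section 2 collects upper bounds and derives the local limit of the iteration. Section 3 treats convergence curves, Section 4 compares outer iteration numbers, and Section 5 contains concluding remarks.

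## 2. Preliminaries

We study the following algorithm in exact arithmetic.

> **Algorithm 1: The iteration JD($m$).** Given a subspace $\mathcal U_0$, for $k=0,1,\dots$:
>
> 1. Compute the smallest Ritz pair $(\theta_k,u_k)$ of $A$ on $\mathcal U_k$, and $r_k=Au_k-\theta_ku_k$.
> 2. Obtain $t_k$ by $m$ CG steps on (2) from the zero vector, stopping earlier only at the exact solution.
> 3. Set $\mathcal U_{k+1}=\mathcal U_k+\operatorname{span}\{t_k\}$.

A *single starting vector* means $\mathcal U_0=\operatorname{span}\{u_0\}$. The simplified method starts from $\hat u_0=u_0$, uses the same inner solver, and takes $\hat u_{k+1}$ parallel to $\hat u_k+\hat t_k$. The eigenvalue errors are $\varepsilon_k=\theta_k-\lambda_1$ and $\hat\varepsilon_k=\hat\theta_k-\lambda_1$. We always assume

$$\varepsilon_0\le\gamma/10, \tag{3}$$

and all our examples satisfy (3). We write $T_m$ and $U_m$ for the Chebyshev polynomials.

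The following bounds use standard arguments and serve for comparison. Part (ii) is an eigenvalue analogue of the bounds for minimization over all previous gradients; see [13].

**Lemma 2.1.** *Assume (3).*

*(i) For JD($m$), and likewise for the simplified method,*

$$\varepsilon_{k+1}\le\Big(1-\frac{2m^2}{\kappa+3m^2}\Big)\varepsilon_k. \tag{4}$$

*(ii) For any nested search subspaces with $r_k\in\mathcal U_{k+1}$ for all $k$, and in particular for JD(1), we have $\varepsilon_{k+N}\le\sqrt{2\kappa}\,\varepsilon_k/N$.*

*Proof.* (i) We drop the index. The spectrum of $J$ on $u^\perp$ lies in $[\gamma-2\varepsilon,\kappa\gamma]\subset[4\gamma/5,\kappa\gamma]$; see [2] or [5, Lemma 4.1]. For $t\perp u$, put

$$F(t)=(u+t)^*(A-\theta I)(u+t)=2\operatorname{Re}r^*t+t^*Jt.$$

Taking $u+t$ parallel to $u_*$ shows that $\min F\le-\varepsilon$. For the CG iterate, the Chebyshev bound and the inequality $T_m(1+x)\ge1+m^2x$ give

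$$s:=t^*Jt=-F(t)\ge\frac{3m^2\varepsilon}{\kappa+3m^2}.$$

Passing to $u+t$ lowers the Rayleigh quotient by $s/(1+\|t\|^2)\ge s/(1+5s/(4\gamma))$. The last function is increasing, and it is at least $8s/9$ for $s\le\gamma/10$. This proves (4).

(ii) We may assume $\varepsilon_{k+N}>0$. The vectors $u_k,r_k,\dots,r_{k+N-1}$ are orthogonal. Since $|\langle u_*,u_j\rangle|^2\ge1-\varepsilon_j/\gamma$, we have $|\langle u_*,r_j\rangle|^2\ge\varepsilon_j^2/2$. The Ritz problem on $\operatorname{span}\{u_j,r_j\}$ gives $\|r_j\|^2\le\kappa\gamma(\varepsilon_j-\varepsilon_{j+1})$. By the Cauchy–Schwarz and Bessel inequalities,

$$\frac{N^2\varepsilon_{k+N}^2}{\varepsilon_k}\le\sum_{j=k}^{k+N-1}\frac{\varepsilon_j^2}{\varepsilon_j-\varepsilon_{j+1}}\le2\kappa\varepsilon_k.\qquad\square$$

Next, we describe the limit of Algorithm 1 near $u_*$. Let $\mathcal Q$ be the space of real polynomials $q$ with $\deg q\le m$ and $q(0)=0$, equipped with any norm. Write $\nu(f)=\int f\,d\nu$. If a positive measure $\nu$ on $(0,\infty)$ has finite support and at least $m$ atoms, there is a unique $p\in\mathcal Q$ such that

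$$\nu\big((1-p)q\big)=0\qquad(q\in\mathcal Q). \tag{5}$$

We call $p$ the *CG polynomial* of $\nu$. It satisfies $\nu(p)=\nu(p^2)>0$.

A *state* $S=(B,\mathcal V,e)$ consists of a diagonal matrix $B$ with entries in $[1,\kappa]$, a real subspace $\mathcal V$, and a real vector $e\perp\mathcal V$. The vector $e$ and the state are *regular* if the measure $\nu_e=\sum_ie_i^2\delta_{B_{ii}}$ has at least $m$ atoms. In that case, with $p$ the CG polynomial of $\nu_e$, define

$$\mathcal C(e)=e-p(B)e,\qquad \mathcal V^+=\mathcal V+\operatorname{span}\{p(B)e\},\qquad \Phi(S)=(B,\mathcal V^+,e^+),$$

where $e^+$ is the orthogonal projection of $e$, or equivalently of $\mathcal C(e)$, onto $(\mathcal V^+)^\perp$. We call this a *regular step*.

Since $e^Tp(B)e>0$, the vector $p(B)e$ is not in $\mathcal V$. Hence $\Phi$ is continuous on the open set of regular states. Multiplying $B$ by a positive number does not change the iteration.

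**Lemma 2.2.** *Let $(B,\mathcal V_k,e_k)=\Phi^k(B,\mathcal V_0,e_0)$, where the first $L$ steps are regular. Apply JD($m$) to $A=\operatorname{diag}(0,B)$ with*

$$\mathcal U_0=\operatorname{span}\{(1,\delta B^{-1/2}e_0)\}+\{0\}\times B^{-1/2}\mathcal V_0.$$

*Then $\delta^{-2}\varepsilon_k\to\|e_k\|^2$ as $\delta\to0$, for $k\le L$. Similarly, $\delta^{-2}\hat\varepsilon_k\to\|\mathcal C^k(e_0)\|^2$ if $e_0,\dots,\mathcal C^{k-1}(e_0)$ are regular.*

*Proof.* Suppose inductively that

$$\mathcal U_k=\operatorname{span}\{(1,\delta B^{-1/2}e_0)\}+\{0\}\times\mathcal W,\qquad \mathcal W\to B^{-1/2}\mathcal V_k.$$

Since $\theta_k=O(\delta^2)$, the Ritz vector is the normalization of $(1,\delta f)$ for a bounded $f\in B^{-1/2}e_0+\mathcal W$. The Galerkin condition $(B-\theta_kI)f\perp\mathcal W$ gives $B^{1/2}f\to e_k$. Consequently, $\delta^{-2}\theta_k\to\|e_k\|^2$, $r_k/\delta\to(0,B^{1/2}e_k)$, and $J\to A$.

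For $k<L$, the limiting Krylov subspace has dimension $m$ by regularity. Its Galerkin equations are (5), so

$$t_k/\delta\to-(0,B^{-1/2}p(B)e_k).$$

Subtracting an $o(1)$ multiple of $(1,\delta B^{-1/2}e_0)$ removes the first entry of $t_k/\delta$ and completes the induction. The same limit for the correction proves the assertion on the simplified method. $\square$

We can always make the ratio (1) exactly $\kappa$ by appending two unused coordinates with eigenvalues $1$ and $\kappa$.

## 3. Convergence Curves of the JD Iteration

A state is *paired, with $K$ pairs*, if $\mathcal V$ is spanned by $K$ vectors with disjoint supports of exactly two coordinates each. For such a state, $e^\flat$ denotes $e$ with all entries in the pairs replaced by zero.

The idea is as follows. The inner polynomial may be positive at one eigenvalue of a pair and negative at the other. Projection onto $\mathcal V^\perp$ averages these values, and the average can be almost zero. We first make this precise, and then show that JD can generate such pairs by itself.

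Let $E_0>\dots>E_N>E_{N+1}=0$ and $s_0,\dots,s_N>0$. Put $\Delta_j=E_j-E_{j+1}$ and $s_{-1}=s_{N+1}=0$. With the standard basis $d_0,\dots,d_N$ of $\mathbb R^{N+1}$, define

$$f_j=\sum_{i\ge j}\sqrt{\Delta_i}\,d_i,\qquad g_j=\frac{d_j}{\sqrt{\Delta_j}}-\frac{d_{j-1}}{\sqrt{\Delta_{j-1}}},\qquad X=\sum_{j=0}^Ns_jg_jg_j^T, \tag{6}$$

where the second term of $g_0$ is omitted. The bases $(f_j)$ and $(g_j)$ are dual. Thus $X$ is positive definite, and

$$\|f_j\|^2=E_j,\qquad Xf_j=s_jg_j,\qquad \|X\|\le\max_j\frac{2(s_j+s_{j+1})}{\Delta_j}. \tag{7}$$

Let $x_l$ be the eigenvalues of $X$, and let $f_{jl}$ be the coordinates of $f_j$ in an orthonormal eigenbasis.

**Lemma 3.1.** *Let $\mu\in\mathcal Q$ and $L\le N$. For each eigenvalue $x$ of $X$, let $\nu_x$ be a finitely supported probability measure on $[1,\kappa]$ with $\nu_x(\mu)=x$. Assume that, for every $j<L$, the measure*

$$\bar\nu_j=\sum_lf_{jl}^2\,\nu_{x_l}$$

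*has at least $m$ atoms and a CG polynomial proportional to $\mu$. Then there is a paired state whose first $L$ steps are regular and give $\|e_j\|^2=E_j$ for $j\le L$.*

*The number of pairs is at most the number of atoms of $\nu_{x_l}$ with $\mu\ne x_l$, summed over $l$. Moreover, $\|e_0^\flat\|^2=\sum_lf_{0l}^2\,\nu_{x_l}\{\mu=x_l\}$.*

*Proof.* We write each $\nu_x$ as a convex combination of probability measures, called pieces, each having $\mu$-mean $x$. Every atom with $\mu=x$ forms a piece. Among the other atoms, match one with $\mu>x$ to one with $\mu<x$, and remove mass in the ratio that gives mean $x$ until one of them is exhausted. Repeat until no mass remains.

Give every piece its own one or two coordinates, with its atoms as the entries of $B$. For a one-atom piece, let $w$ be the coordinate vector. For a piece with masses $\alpha$ and $1-\alpha$, let $w=(\sqrt\alpha,\sqrt{1-\alpha})$ and put $(\sqrt{1-\alpha},-\sqrt\alpha)$ into $\mathcal V_0$. In both cases, $\mu(B)w-xw\in\mathcal V_0$.

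Map the $l$th eigenvector of $X$ to the sum of the vectors $w$ belonging to $\nu_{x_l}$, each multiplied by the square root of its convex coefficient. This defines an isometry $W$ into $\mathcal V_0^\perp$ with

$$\nu_{Wf_j}=\bar\nu_j,\qquad \mu(B)W\equiv WX\pmod{\mathcal V_0}.$$

Start from $e_0=Wf_0$. If $e_j=Wf_j$ and $j<L$, then the new direction is a nonzero multiple of $Wg_j$ modulo $\mathcal V_0$, by (7). By induction, $\mathcal V_{j+1}=\mathcal V_0+W\operatorname{span}\{d_0,\dots,d_j\}$ and $e_{j+1}=Wf_{j+1}$. The last two assertions follow from the construction of the pieces. $\square$

**Lemma 3.2.** *Let $m\ge2$ and $\kappa>1$. Let $S$ be a paired state with $K$ pairs whose first $L\ge1$ steps are regular, with errors $e_0,\dots,e_L$. For every $\rho>0$, there are a real diagonal matrix with ratio $\kappa$ and a single starting vector satisfying (3) such that, with $k_0=3K$,*

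$$\Big|\frac{\varepsilon_{k_0+j}}{\varepsilon_{k_0}}-\frac{\|e_j\|^2}{\|e_0\|^2}\Big|<\rho\quad(0\le j\le L),\qquad \Big|\frac{\hat\varepsilon_{k_0}}{\varepsilon_{k_0}}-\frac{\|e_0^\flat\|^2}{\|e_0\|^2}\Big|<\rho. \tag{8}$$

*Proof.* To follow both methods, we use *double states* $(B,\mathcal V,e,\hat e)$, on whose last component $\Phi$ acts by $\mathcal C$. A double state is regular if $e$ and $\hat e$ are regular. It is *idle* if $e=\hat e=0$. Taking a direct sum with an idle state commutes with $\Phi$. For a paired state, put $S^\sharp=(B,\mathcal V,e,e^\flat)$.

Call a double state $T$ *$k$-accessible* if its direct sum with some idle state of dimension at most $mk$ is a limit of double states $\Phi^k(B,\{0\},e,e)$ with all $k$ steps regular. Here both $B$ and $e$ may vary. Idle states of bounded dimension form a compact set, and $\Phi$ is continuous at regular states. Therefore:

- (a) A limit of $k$-accessible double states is $k$-accessible.
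- (b) Suppose that the $T_M$ are $k$-accessible, their next $i\ge1$ steps are regular, and $\Phi^i(T_M)$ tends to the direct sum of $T$ and an idle state of dimension $m$. Then $T$ is $(k+i)$-accessible.

It suffices to prove that $S^\sharp$ is $3K$-accessible. Indeed, continuity of the next $L$ steps of the full method and Lemma 2.2 then give (8). We use induction on $K$, the case $K=0$ being trivial. Below, $Pw$ means the polynomial $P$ of the relevant diagonal block applied to $w$, and $M\to\infty$.

*Step 1: forcing the inner polynomial.* If $\deg P\le m$ and $P(0)=1$, then $Pe-\mathcal C(e)$ is the projection of $Pe$ onto $\{qe:q\in\mathcal Q\}$. Hence

$$\nu_e(Pq)=O(\|q\|)\ \text{ and }\ \|qe\|\ge cM\|q\|\ \ (q\in\mathcal Q)\quad\Longrightarrow\quad\mathcal C(e)=Pe+O(M^{-1}), \tag{9}$$

where $c>0$ is independent of $M$.

Let $P(0)=1$, and let $P$ have degree $m$ and distinct zeros in $[1,\kappa]$. Append $m$ coordinates with these zeros as eigenvalues. Consider double states with

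$$e=w_M+My_M,\qquad\hat e=\hat w_M+M\hat y_M,\qquad\mathcal V_M\to\mathcal V.$$

Here $\mathcal V$, $w_M\to w$, and $\hat w_M\to\hat w$ lie in the old coordinates. The vectors $y_M,\hat y_M$ lie in the new coordinates and tend to a vector $y$ with $m$ nonzero entries.

These states are regular for large $M$, and (9) applies to both vectors. The normalized new search direction tends to $y/\|y\|$. Thus one step has the limit

$$(B,\mathcal V,\Pi Pw,P\hat w)\oplus(\text{an idle state of dimension }m), \tag{10}$$

where $\Pi$ is the orthogonal projector onto $\mathcal V^\perp$.

For a paired state $R=(B,\mathcal V,w)$, write $PR=(B,\mathcal V,\Pi Pw)$, and note that $(\Pi Pw)^\flat=Pw^\flat$. The map $w\mapsto\Pi Pw$ is diagonal on $\mathcal V^\perp$, and each entry is a convex combination of at most two values of $P$. As a function of the reciprocal zeros of $P$, such an entry is a polynomial with constant term $1$. The map is therefore invertible for a dense open set of zeros.

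*Step 2: inserting a pair.* Let $R=(B,\mathcal V,w)$ be any paired state with $K-1$ pairs. Fix a unit vector $v=(v_1,v_2)$ with $v_1v_2\ne0$, and put $v^\perp=(v_2,-v_1)$. For $a,b\in[1,\kappa]$ and $z\in\mathbb R^2$, define

$$D(z)=\big(\operatorname{diag}(a,b),\operatorname{span}\{v\},\langle z,v^\perp\rangle v^\perp,z\big).$$

We claim that

$$R^\sharp\oplus D((0,\alpha))\ \text{ is $(3K-1)$-accessible for all }R,a,b\text{ and }\alpha\in\mathbb R. \tag{11}$$

First let $a\ne b$. In a subinterval of $[1,\kappa]$ containing neither $a$ nor $b$, choose $\zeta_1<\xi_1<\zeta_2<\dots<\xi_{m-1}<\zeta_m$. Put

$$P_1=\Big(1-\frac\lambda a\Big)\Big(1-\frac\lambda b\Big)\prod_{i=2}^{m-1}\Big(1-\frac\lambda{\xi_i}\Big),\qquad P_2=\prod_{i=1}^m\Big(1-\frac\lambda{\zeta_i}\Big).$$

At the $m+2$ zeros of $\Omega=(\lambda-a)(\lambda-b)P_2$, define $\chi(\lambda)=\beta(1-\xi_1/\lambda)/\Omega'(\lambda)$, where $\beta\ne0$. Then

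$$\sum_{\Omega(\lambda)=0}\chi(\lambda)q(\lambda)=0\qquad(q\in\mathcal Q), \tag{12}$$

because this sum is a divided difference of order $m+1$ of a polynomial of degree at most $m$. By interlacing, the numbers $\chi(\zeta_i)/P_1(\zeta_i)$ have a common sign. Choose the sign of $\beta$ to make them positive, and set

$$y_i=\sqrt{\chi(\zeta_i)/P_1(\zeta_i)},\qquad z=\big(\chi(a)/v_1,\ \chi(b)/v_2\big).$$

Append coordinates with eigenvalues $a,b,\zeta_1,\dots,\zeta_m$ to $R$, keep $\mathcal V$, and take

$$e=w+M^2v+My,\qquad\hat e=w^\flat+M^2v+My.$$

This double state is $(3K-3)$-accessible by induction. Since $m\ge2$, there is $q_0\in\mathcal Q$ with $q_0v=z$. For $P=P_1+M^{-2}q_0$, the terms of order $M^2$ in $\nu_e(Pq)$ cancel by (12). Thus (9) gives

$$\mathcal C(e)=P_1w+z+MP_1y+O(M^{-1}),$$

and the same formula holds for $\hat e$ with $w^\flat$ in place of $w$.

The direction $t=e-\mathcal C(e)$ satisfies $t/M^2\to v$. It is orthogonal to $\mathcal C(e)$, and both vectors have bounded components in $\mathcal V$. Hence $\langle\Pi\mathcal C(e),\Pi t\rangle=O(1)$, and

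$$e^+=\Pi P_1w+z+MP_1y+O(M^{-1}),\qquad\mathcal V^+\to\mathcal V\oplus\operatorname{span}\{v\}.$$

The next step has the form (10) with $P=P_2$. By (b), the state $(P_2(P_1R))^\sharp\oplus D(P_2z)$ is $(3K-1)$-accessible, where

$$P_2z=\frac{\beta}{a-b}\Big(\frac{1-\xi_1/a}{v_1},\ -\frac{1-\xi_1/b}{v_2}\Big).$$

The modulus of $\beta$ is free, and replacing $v$ by $-v$ reverses the sign of this vector. After an arbitrarily small change of the zeros, both maps acting on $R$ are invertible, so we may prescribe $P_2(P_1R)$ instead of $R$. Property (a) removes this change, allows $\xi_1\to a$, and finally allows $a=b$. This proves (11).

*Step 3: removing the pair from $\hat e$.* We must reach $R^\sharp$ together with a pair on which $e$ is a prescribed multiple of $v^\perp$ and $\hat e=0$. Let $P_3(0)=1$, and let $P_3$ have degree $m$ and distinct zeros in $[1,\kappa]$, one of which is $b$. By (a), we may assume that $P_3(a)\ne0$ and that $R=P_3R'$ for some $R'$.

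Apply (11) to $R'$ enlarged by the $m$ coordinates of Step 1 for $P_3$, and take one more step. By (10), the limiting components on the pair are

$$e=-\alpha v_1v_2^2P_3(a)\,v^\perp,\qquad\hat e=(0,\alpha P_3(b))=0.$$

Since $\alpha$ is arbitrary, (b) completes the induction. $\square$

It remains to find suitable measures for Lemma 3.1.

**Lemma 3.3.** *Let $m\ge2$ and $\kappa>10^4m^2$. There are $\mu\in\mathcal Q$, a number $0<\tau\le2400m^2/\kappa$, and probability measures $\nu',\nu''$ on $[1,\kappa]$ with $\nu'(\mu)=0$ and $\nu''(\mu)=1$, such that $\nu=(1-\tau)\nu'+\tau\nu''$ has $m+2$ atoms and a CG polynomial proportional to $\mu$.*

*Proof.* Put $c_*=\cos\frac{\pi}{3m}$, $c_0=\cos\frac{5\pi}{12m}$, and $c_i=\cos\frac{i\pi}m$ for $1\le i\le m$. Let

$$\varphi(\lambda)=c_*-(1+c_*)\lambda/\kappa,\qquad P=2T_m\circ\varphi,\qquad z_i=\varphi^{-1}(c_i).$$

Then $P(0)=1$, $P(z_0)^{-2}=2+\sqrt3$, and $P(z_i)=2(-1)^i$ for $i\ge1$. Also,

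$$z_0\ge\kappa\sin\frac{3\pi}{8m}\sin\frac{\pi}{24m}\ge\frac{\kappa}{16m^2}>1.$$

The polynomial $P$ is positive and decreasing on $[0,z_0]$. Since $|T_m'|\le m^2$ on $[-1,1]$, the number $\eta=1-P(1)$ lies in $(0,4m^2/\kappa]$.

For $z\in\{1,z_0\}$, define a measure $\omega_z$ on the nodes $z,z_1,\dots,z_m$. The mass of a node is the value at $0$ of its Lagrange polynomial, divided by the value of $P$ at that node. Both values alternate in sign, starting positive. Thus $\omega_z$ is positive and

$$\omega_z(Pq)=q(0)\qquad(\deg q\le m). \tag{13}$$

In particular, $\omega_z(P^2)=1$, so $\omega_{z_0}$ has total mass at most $2+\sqrt3$. The mass $w$ of $\omega_1$ at $1$ is at least $1/P(1)$. Its remaining mass is therefore $(1-wP(1)^2)/4\le\eta/4$.

The polynomial $Y(x)=(1+x)U_{m-1}(x)$ has zeros $c_1,\dots,c_m$. It satisfies

$$|Y'(c_2)|\le\frac{2m}{1-c_2},\qquad Y(c_*)=\frac{\sqrt3}2\cot\frac\pi{6m}\ge\frac{8m}5.$$

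By concavity of the sine,

$$2\omega_{z_0}\{z_2\}=\frac{Y(c_*)(c_*-c_0)}{(c_*-c_2)(c_0-c_2)|Y'(c_2)|}\ge\frac45\cdot\frac{\sin\frac{3\pi}{8m}\sin\frac{\pi}{24m}}{\sin^2\frac\pi m}\ge\frac1{80}.$$

Consequently, $\omega_1+160w\eta\,\omega_{z_0}$ dominates $w(\delta_1+\eta\delta_{z_2})$. Let $\nu$ and $\nu'$ be the normalizations of these two measures, and let $\nu''$ be the normalization of their difference. The difference has mass at most $\eta/4+160(2+\sqrt3)w\eta\le600w\eta$, so $\tau\le600\eta$.

By (13), the CG polynomial of $\nu$ is $1-P$. Since $1-P(z_2)=-1$, we have $\nu'(1-P)=0$, and hence $\nu''(1-P)>0$. Take $\mu=(1-P)/\nu''(1-P)$. $\square$

**Theorem 3.1.** *Let $m\ge2$, $\kappa>10^4m^2$, and $\rho>0$. Let $E_0=1,E_1,\dots,E_N$ be positive numbers with*

$$E_{j+1}\le\Big(1-\frac{10^4m^2}{\kappa}\Big)E_j\qquad(0\le j<N). \tag{14}$$

*(i) There are a real symmetric matrix with ratio $\kappa$ and $m+3$ distinct eigenvalues, and a starting subspace satisfying (3), for which JD($m$) gives $|\varepsilon_j/\varepsilon_0-E_j|<\rho$ for $0\le j\le N$.*

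*(ii) There are a real symmetric matrix with ratio $\kappa$, a single starting vector satisfying (3), and an index $k_0$, for which JD($m$) gives $|\varepsilon_{k_0+j}/\varepsilon_{k_0}-E_j|<\rho$ for $0\le j\le N$.*

*Proof.* Use Lemma 3.3 and take $s_j=\tau E_j$ in (6). By (14), $\Delta_j\ge4\tau E_j$ for $j<N$, and this also holds for $j=N$ because $4\tau<1$. Thus (7) places the spectrum of $X$ in $(0,1]$. Put $\nu_x=(1-x)\nu'+x\nu''$. Then $\nu_x(\mu)=x$, and $f_j^TXf_j=s_j$ gives

$$\bar\nu_j=(E_j-s_j)\nu'+s_j\nu''=E_j\nu.$$

Lemma 3.1 therefore applies with $L=N$. Part (i) follows from Lemma 2.2, the eigenvalues being $0,1,z_0,\dots,z_m=\kappa$. Part (ii) follows from Lemma 3.2. $\square$

By (4), condition (14) is sharp apart from its constant.

**Corollary 3.1.** *Let $m\ge2$, $\kappa\ge2\cdot10^4m^2$, and $0<\xi\le1/2$. Over all matrices with ratio $\kappa$ and all starting subspaces satisfying (3), the largest number of steps that JD($m$) needs to reach $\varepsilon_k\le\xi\varepsilon_0$ is*

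$$\Theta\big(\kappa m^{-2}\ln(1/\xi)\big),$$

*with absolute constants. For JD(1), this number is $O(\sqrt\kappa\ln(1/\xi))$.*

*Proof.* The upper bounds follow from Lemma 2.1. The lower bound is Theorem 3.1(i) with equality in (14). $\square$

## 4. Estimate for the Outer Iteration Number

In Theorem 3.1(ii), the transient may be longer than the slow phase. To separate the total iteration numbers, we now produce a slow phase of order $\kappa$ steps with only $O(\sqrt\kappa)$ pairs. Throughout this section, $m\ge2$ is fixed and constants may depend on $m$.

Put

$$\mu(\lambda)=\lambda\prod_{i=1}^{m-1}(1-\lambda/i),\qquad h=-\mu(3/2)>0.$$

For $1\le i<m$, let $q_i\in\mathcal Q$ satisfy $q_i'(0)=0$, take the value $1$ at $i$, and vanish at the other points of $\{1,\dots,m-1\}$. Define two functionals on $\mathcal Q$ by

$$\Sigma(q)=H\sum_{i=1}^{m-1}q(i),\qquad\Lambda(q)=\Sigma(q)-q(3/2)/h,$$

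where $H>0$ is so large that $\Lambda(q_i)>0$ for all $i$. Note that $\Lambda(\mu)=1$ and $\Sigma(\mu)=0$.

**Lemma 4.1.** *There is $\bar x>0$ with the following property. For each $0<\eta<\bar x$, there are probability measures $\nu_x$ on $[\eta,m]$, for $0<x\le\bar x$, each with between $m$ and $2m$ atoms, such that*

$$\nu_x(q)=x\Lambda(q)+F_1(x)\Sigma(q),\qquad\nu_x(\mu q)=F_2(x)\Lambda(q)+F_3(x)\Sigma(q) \tag{15}$$

*for all $q\in\mathcal Q$. The functions $F_i$ are continuous and satisfy, uniformly in $x$,*

$$F_1(x),\,F_2(x)=x^2+O(\eta),\qquad F_3(x)=x^3-h(\eta-x)_++O(\eta^2). \tag{16}$$

*Moreover, $\mu=x$ at every atom of $\nu_x$ if $x\ge\eta$, and at no atom if $x<\eta$.*

*Proof.* For $x$ near $0$, the polynomial $\mu-x$ has simple real zeros $z_i(x)=i+O(x)$, $0\le i<m$, which are analytic in $x$. The functional

$$\alpha+q\mapsto\alpha+x\Lambda(q)+x^2\Sigma(q)\qquad(\alpha\in\mathbb R,\ q\in\mathcal Q)$$

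annihilates $\mu-x$. By interpolation, it is represented by $\pi_x=\sum_iw_i(x)\delta_{z_i(x)}$, with analytic weights and $\pi_0=\delta_0$. Applying it to $q_i$ and differentiating at $0$ gives $w_i'(0)=\Lambda(q_i)>0$ for $i\ge1$.

Hence, for some $\bar x>0$ and all $0<x\le\bar x$, $\pi_x$ is a probability measure with $m$ atoms. They lie in $[x,m]$, since $\mu(\lambda)\le\lambda$ on $[0,1]$. For $x\ge\eta$, take $\nu_x=\pi_x$, so that $F_1=F_2=x^2$ and $F_3=x^3$.

For $x<\eta$, use the measure $\omega=h^{-1}\delta_{3/2}+H\sum_{i=1}^{m-1}\delta_i$, of total mass $|\omega|$. We have $\mu\le0$ on its support, and

$$\omega(q)=2\Sigma(q)-\Lambda(q),\qquad\omega(\mu q)=h\Lambda(q)-h\Sigma(q).$$

Take $\nu_x=\alpha\pi_\eta+\beta\omega$, where $\beta=(\eta-x)/(1+\eta|\omega|)$ and $\alpha=1-\beta|\omega|>0$. Then $\alpha\eta-\beta=x$, and (15) holds with

$$F_1=\alpha\eta^2+2\beta,\qquad F_2=\alpha\eta^2+h\beta,\qquad F_3=\alpha\eta^3-h\beta.$$

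These formulas give (16) and continuity at $x=\eta$. $\square$

We also need the Poincaré–Miranda theorem [14]. It states that continuous real functions $G_j$ on a box, one for each coordinate, have a common zero if each $G_j$ is negative on the lower $j$th face and positive on the upper $j$th face.

**Theorem 4.1.** *For every $m\ge2$, there are constants $c,C>0$ such that the following holds for all sufficiently large $\kappa$. There are a real symmetric matrix with ratio $\kappa$, a single starting vector satisfying (3), and an index $k_0\le C\sqrt\kappa$ such that JD($m$) and its simplified form satisfy*

$$\hat\varepsilon_{k_0}\le\frac{C}{\sqrt\kappa}\,\varepsilon_{k_0},\qquad\varepsilon_k\ge\frac{\varepsilon_{k_0}}2>0\quad\text{for all }k\le c\kappa. \tag{17}$$

*Proof.* Let $0<\sigma\le\min\{1,\bar x/16\}$ be a constant to be fixed below. Put

$$N=\lfloor\sigma^3\kappa/(mh)\rfloor,\qquad L=\lfloor N/2\rfloor,\qquad\eta=\sigma^3/(hN).$$

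Then $m/\eta\le\kappa$, so the scaling $\lambda\mapsto\lambda/\eta$ moves the measures of Lemma 4.1 into $[1,\kappa]$.

In (6), take $E_j=N+1-j$ and $s_j=\sigma y_j$. The variables $y_0,\dots,y_{L-1}$ range over $[1/8,4]$, while $y_j=1$ for $L\le j\le N$ and $y_{-1}=0$. By (7), $\|X\|\le16\sigma\le\bar x$. For a function $F$, write $[F]_j=f_j^TF(X)f_j$. By (15),

$$\bar\nu_j(q)=[x]_j\Lambda(q)+[F_1]_j\Sigma(q),\qquad\bar\nu_j(\mu q)=[F_2]_j\Lambda(q)+[F_3]_j\Sigma(q).$$

Here $[F_2]_j=\bar\nu_j(\mu^2)>0$. By (5), the CG polynomial of $\bar\nu_j$ equals $([x]_j/[F_2]_j)\mu$ whenever

$$G_j:=[x]_j[F_3]_j-[F_1]_j[F_2]_j=0. \tag{18}$$

We solve these $L$ equations for $y_0,\dots,y_{L-1}$. From (6) and (7),

$$[x]_j=s_j,\qquad[x^2]_j=s_j^2\|g_j\|^2,\qquad[x^3]_j=s_j^2\big(s_j\|g_j\|^4+s_{j-1}+s_{j+1}\big).$$

Since $\eta E_j=O(\sigma^3)$, substituting (16) gives

$$\frac{G_j}{\sigma^4y_j}=y_j^2(y_{j-1}+y_{j+1})-\psi_j+O(\sigma),\qquad\psi_j=\frac{[(1-x/\eta)_+]_j}{N}. \tag{19}$$

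The remainder is uniform in $N$, $j$, and $y$. Fix $\sigma$ so that its modulus is at most $1/10$.

To estimate $\psi_j$ for $j<L$, let $\ell=\lceil\sqrt N\rceil$ and $z=\ell^{-1}\sum_{i=j}^{j+\ell-1}f_i$. Then $\|f_j-z\|^2\le\ell$. The $f_i$ are $X$-orthogonal, so $z^TXz\le4\sigma/\ell$. Therefore,

$$[\min\{1,x/\eta\}]_j\le2\|f_j-z\|^2+2z^TXz/\eta=O(\sqrt N). \tag{20}$$

Thus $\psi_j=E_j/N-O(N^{-1/2})$, which lies in $[2/5,11/10]$ for large $\kappa$.

If $y_j=4$, the right side of (19) is at least $2-11/10-1/10>0$. If $y_j=1/8$, it is at most $1/8-2/5+1/10<0$. The $G_j$ are continuous in $y$, so the Poincaré–Miranda theorem gives a solution of (18).

Lemma 3.1 now provides a paired state with $L$ regular steps and

$$\frac{\|e_L\|^2}{\|e_0\|^2}=\frac{N+1-L}{N+1}>\frac12,\qquad\frac{\|e_0^\flat\|^2}{\|e_0\|^2}=\frac{[\mathbf 1_{x\ge\eta}]_0}{N+1}=O(N^{-1/2}), \tag{21}$$

where the last estimate follows from (20).

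It remains to count the pairs. Only eigenvalues $x_l<\eta$ contribute, and each contributes at most $2m$. We have $X\succeq(\sigma/8)\sum_jg_jg_j^T$. The sum is the second-difference matrix with diagonal $(2,\dots,2,1)$, whose eigenvalues are

$$4\sin^2\frac{(2l-1)\pi}{4N+6},\qquad1\le l\le N+1.$$

With the eigenvalues of $X$ in increasing order, it follows that $x_l\ge\frac\sigma2\big(\frac{2l-1}{2N+3}\big)^2$. Only $O(\sqrt N)$ of them are below $\eta$, so $K=O(\sqrt N)$.

Lemma 3.2, with $\rho$ small enough, transfers (21) to a single starting vector with $k_0=3K=O(\sqrt\kappa)$. Since $\varepsilon_k$ is nonincreasing and $L\ge c\kappa$, we obtain (17). $\square$

**Corollary 4.1.** *For the matrix and starting vector of Theorem 4.1, with $\kappa$ large, stop when the eigenvalue error is at most $\varepsilon_{k_0}/4$. Then the simplified method with $m$ inner steps and the Lanczos method JD(1) each need $O(\sqrt\kappa)$ outer steps, whereas JD($m$) needs more than $c\kappa$.*

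*Proof.* Only the assertion on JD(1) remains. Each simplified step applies a polynomial in $A$ of degree at most $m$ [5, Lemma 2.1]. Hence $\hat u_{k_0}$ lies in the search subspace of JD(1) after $mk_0$ steps. $\square$

## 5. Concluding Remarks

For two or more inner CG steps, the worst convergence factor of the unrestarted JD method over arbitrarily long stretches has the same order as the one-step bound for the simplified method. On a given problem, however, the simplified method does not bound the full one: the latter can need a factor of order $\sqrt\kappa$ more steps.

By Lemma 2.1, adding $r_k$ as well as $t_k$ to the search subspace restores the $O(\sqrt\kappa)$ guarantee and preserves (4). The map $\Phi$ is fully orthogonalized flexible CG with $m$ inner CG steps, written in energy coordinates. Both theorems therefore also hold for that linear solver, with the squared energy error in place of $\varepsilon_k$.

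These are worst-case results in exact arithmetic, and the constant $10^4$ has not been optimized. The starting vectors of Lemma 3.2 have entries of widely different sizes, so the error is already very small when the slow phase begins. In particular, we have not decided whether a bound $\varepsilon_k\le C(1-c/\sqrt\kappa)^k\varepsilon_0$, measured from step zero, holds for single starting vectors.
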